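\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{V}}
\newcommand{\cov}{\mathsf{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Gibbs posterior concentration for the area under the ROC curve under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gibbs posterior for the area under the receiver operating characteristic curve (AUC) is known to concentrate at the root-$n$ rate when all of the classifier's scores are independent. We remove the independence assumption and put no mixing or stationarity condition in its place. If the empirical sensitivity and specificity have mean errors at most $a$ and $b$ at each fixed threshold, then the posterior has mean error at most $(\sqrt a+\sqrt b)^2$, plus a term for its own spread. This holds for every joint distribution, every sample size and every data-driven learning rate. For each dependence structure, the bound has the exact worst-case order over the marginal distributions. Its constant is asymptotically minimax among all procedures. Under a condition on pairs of scores only, we also identify the leading term of the error, with a remainder of the optimal order.
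\end{abstract}

\section{Introduction}
\label{S:intro}

A binary classifier assigns a score to each individual and compares that score with a threshold. The receiver operating characteristic (ROC) curve records how sensitivity and specificity change with the threshold, and the area under this curve, the AUC, is the usual one-number summary. If $U\sim F$ and $V\sim G$ are independent scores from Group~1 and Group~0, then the AUC is the probability $\theta^\star$ that $U>V$. The data are $m$ scores from the first group and $n$ from the second.

\citet{wm} proposed a Gibbs posterior for $\theta^\star$, which accommodates prior information and needs no model for $F$ or $G$. Their Theorem~1 says that, for a fixed learning rate, it concentrates at the rate $(m\wedge n)^{-1/2}$. \citet[Sec.~5.2]{sm} extended this to an adjusted version of a data-driven learning rate. Both results leave $F$ and $G$ unrestricted, but both take the $m+n$ scores to be independent. Test sets are often otherwise: one patient contributes several images, cases are matched to controls, or users are linked in a network. The dependence is usually harder to model than the marginal distributions.

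We show that it need not be modeled. Suppose that, at each fixed threshold, the empirical sensitivity and specificity have mean absolute errors at most $a$ and $b$. Then, whatever the dependence within and between the groups, the mean distance from a posterior draw to $\theta^\star$ is at most
\begin{equation}
\label{eq:headline}
(\sqrt a+\sqrt b)^2
\end{equation}
plus a multiple of the posterior scale. Although the AUC involves all thresholds, no simultaneous control over them is required, and no logarithmic factor appears. We also prove two converses. The order of the bound is exact for each dependence structure, in the worst case over marginal distributions. Moreover, \eqref{eq:headline} is the asymptotic minimax risk, constant included, and the Gibbs posterior attains it.

Section~\ref{S:background} reviews earlier work on dependent scores and explains why the usual arguments do not give \eqref{eq:headline}. Section~\ref{S:main} states the concentration theorem, the minimax theorem and a refinement that identifies the leading error term. Examples follow in Section~\ref{S:examples} and closing comments in Section~\ref{S:discuss}. The proofs are in the appendices.

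\section{Background}
\label{S:background}

\subsection{Dependent scores and related results}

The Gibbs posterior is centered near the Mann--Whitney statistic, which has been studied under several specific kinds of dependence. \citet{serfling} treated two strongly mixing samples that are independent of each other, and \citet{dewan} treated two independent samples of associated variables. \citet{df} considered functions of $\beta$-mixing sequences. The closest work that we know is that of \citet{ds}. They prove root-$n$ asymptotic normality for two mutually independent stationary sequences with summable $\alpha$-dependence coefficients, and give partial results under long-range dependence. For adjacent samples from one series, they use more restrictive coefficients. Recent results on general $U$-statistics cover $\beta$-mixing data \citep{giraudo} and clustered or weakly dependent data \citep{tsyawo}.

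On the posterior side, \citet{ralaivola} give PAC-Bayes bounds based on a dependency graph, with an application to the AUC, and \citet{mcgoff} study Gibbs posterior convergence for dynamical systems. Each of these works assumes some structure for the joint distribution. Theorem~\ref{thm:rate} below assumes none.

\subsection{Limits of the standard arguments}
\label{SS:limits}

Write $\hat F$ and $\hat G$ for the empirical distribution functions and $\hat\theta$ for the Mann--Whitney statistic. Then
\begin{equation}
\label{eq:split}
\hat\theta-\theta^\star=\int\{F(v)-\hat F(v)\}\,\hat G(dv)+\int\{\hat G(u-)-G(u-)\}\,F(du).
\end{equation}
If the two samples are independent of each other, conditioning on $\hat G$ gives $\E|\hat\theta-\theta^\star|\le a+b$. Otherwise $\hat G$ may put its mass exactly where $\hat F$ is least accurate.

The usual remedy is to bound the first integral by $\sup_t|\hat F(t)-F(t)|$, but this can lose a power of the sample size. For example, let $m=k^4$ and start from the grid $1/m,\ldots,m/m$. Choose one of the $k$ cells $((j-1)/k,j/k]$ at random, move all of its points to its right endpoint, and let $F=\E\hat F$. The move changes a given $\hat F(t)$ with probability at most $1/k$, and by at most $1/k$. Hence $\E|\hat F(t)-F(t)|\le2m^{-1/2}$ for all $t$. However, $\hat F$ always has a jump of size $1/k$ where $F$ jumps by at most $2/k^2$, so the supremum is of order $m^{-1/4}$. Our proof avoids the supremum by measuring the area between the true and empirical ROC curves along oblique lines.

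\section{Gibbs posterior for the AUC under dependence}
\label{S:main}

\subsection{Definition}

Let $\prob$ be any joint distribution of $(U_1,\ldots,U_m,V_1,\ldots,V_n)$ on $\RR^{m+n}$. Ties are allowed. We write $\E$, $\var$, $\cov$ and $\|\cdot\|_p$ for the mean, variance, covariance and $L_p$ norm under $\prob$, and we use the same symbol for a measure and its distribution function. Put $F=\E\hat F$ and $G=\E\hat G$. These are the common marginals when the scores in each group are identically distributed. The true and empirical AUC are
\[
\theta^\star=(F\times G)\{(u,v):u>v\},\qquad
\hat\theta=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n1(U_i>V_j).
\]
Given a prior density $\pi$ and a learning rate $\omega$, the Gibbs posterior $\Pi_{m,n}$ of \citet{wm} has density
\[
\pi_{m,n}(\theta)\propto e^{-\omega mn(\theta-\hat\theta)^2}\pi(\theta),\qquad\theta\in[0,1].
\]
Its scale is $\sigma=(2\omega mn)^{-1/2}$, and we set $\bar\sigma=\sigma\wedge1$. Unless stated otherwise, $\omega$ is any measurable function of the data with values in $(0,\infty]$, where $\omega=\infty$ gives a point mass at $\hat\theta$. Except in Corollary~\ref{cor:rate}, we assume that $\kappa=\sup\pi/\inf\pi$ is finite. This covers the truncated normal priors and the flat prior, for which $\kappa=1$.

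For $1\le p<\infty$, we measure concentration by the posterior error
\[
\err_p(\prob)=\Bigl\{\E\int|\theta-\theta^\star|^p\,\Pi_{m,n}(d\theta)\Bigr\}^{1/p}.
\]
We will compare it with the errors at a single threshold,
\[
a_p=\sup_t\|\hat F(t)-F(t)\|_p,\qquad b_p=\sup_t\|\hat G(t)-G(t)\|_p.
\]
The suprema are outside the norms. In particular, $a_1\le a_2$ and $b_1\le b_2$, where $a_2$ and $b_2$ depend only on the distributions of pairs of scores from the same group.

\subsection{Concentration properties}

To describe a fixed dependence structure, let $\mathcal O(\prob)$ be the set of distributions of
\[
(f(U_1),\ldots,f(U_m),g(V_1),\ldots,g(V_n)),
\]
where $f$ and $g$ are continuous and strictly increasing. These distributions have different marginals, but they share a copula and the values of $a_p$ and $b_p$.

\begin{thm}
\label{thm:rate}
Let $m$, $n$ and $\prob$ be arbitrary, let $1\le p<\infty$, and put $q=p/(p+1)$.
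\begin{enumerate}
\item[(a)] For any data-driven learning rate,
\[
\err_p(\prob)\le(a_p^q+b_p^q)^{1/q}+\kappa\sqrt p\,\|\bar\sigma\|_p.
\]
In particular, $\err_1(\prob)\le(\sqrt{a_1}+\sqrt{b_1})^2+\kappa\,\E\bar\sigma$.
\item[(b)] For any non-random learning rate,
\[
\sup_{\mathsf Q\in\mathcal O(\prob)}\err_p(\mathsf Q)\ge\frac{a_p+b_p+\bar\sigma}{38\kappa^2}.
\]
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:rate}
Consider any sequence of joint distributions, with $m=m_n$ and a common AUC $\theta^\star$. Let $\pi$ be positive and continuous in a neighborhood of $\theta^\star$ in $[0,1]$. Suppose that $a_1+b_1=O(\eps_n)$ and $\sigma=O_p(\eps_n)$, where $\eps_n\to0$. Then, whenever $K_n\to\infty$,
\[
\Pi_{m,n}(\{\theta:|\theta-\theta^\star|>K_n\eps_n\})\to0\quad\text{in probability}.
\]
\end{cor}

\begin{proof}
Both results are proved in Appendix~\ref{A:rate}.
\end{proof}

These statements have the following consequences.
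\begin{itemize}
\item If the scores within each group are pairwise independent, then $a_2^2\le1/(4m)$ and $b_2^2\le1/(4n)$. Corollary~\ref{cor:rate} with $\eps_n=(m\wedge n)^{-1/2}$ therefore contains Theorem~1 of \citet{wm}. It shows that pairwise independence within groups is enough, and that nothing need be assumed between groups.

\item Since $(a_p^q+b_p^q)^{1/q}\le2(a_p+b_p)$, the two parts of the theorem match up to constants. Thus, for any sequence of dependence structures and non-random learning rates, $\err_p=O(\eps_n)$ holds uniformly over $\mathcal O(\prob)$ \emph{if and only if} $a_p+b_p+\bar\sigma=O(\eps_n)$.

\item The variance-matching learning rate of \citet{wm}, computed with the observed group proportions, gives $\sigma^2=\hat\tau_{10}/m+\hat\tau_{01}/n$ for two bounded covariance estimates. (We read a non-positive value as $\sigma=0$.) Hence $\sigma=O((m\wedge n)^{-1/2})$, and this learning rate is covered without adjustment.

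\item Tail bounds also pass from a single threshold to the posterior. Suppose that $a_p,b_p\le\eps\sqrt p$ for all $p$, and that $\sigma\le\eps$. Part (a) and Markov's inequality with $p=x$ give
\[
\E\,\Pi_{m,n}(\{\theta:|\theta-\theta^\star|>e(4+\kappa)\eps\sqrt x\})\le e^{-x},\qquad x\ge1.
\]
\end{itemize}

\subsection{Minimax optimality}

The bound \eqref{eq:headline} exceeds the bound $a+b$ for mutually independent samples by $2\sqrt{ab}$. The next theorem shows that no procedure can avoid this extra term. Let $\mathcal P(a,b)$ be the set of distributions on $\RR^{m+n}$ with $a_1\le a$ and $b_1\le b$.

\begin{thm}
\label{thm:minimax}
Let $m,n\to\infty$ and $a,b\to0$ in such a way that $ma\to\infty$ and $nb\to\infty$. Then
\[
\inf_T\sup_{\prob\in\mathcal P(a,b)}\E|T-\theta^\star|=\{1+o(1)\}(\sqrt a+\sqrt b)^2,
\]
where the infimum is over all estimators $T$. For any fixed learning rate,
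\[
\sup_{\prob\in\mathcal P(a,b)}\err_1(\prob)=\{1+o(1)\}(\sqrt a+\sqrt b)^2.
\]
Both statements remain true if the scores are required to be exchangeable within each group.
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{A:minimax}.
\end{proof}

The theorem includes the root-$n$ regime $a\asymp m^{-1/2}$, $b\asymp n^{-1/2}$, and it does not restrict $m/n$ or $a/b$. By Jensen's inequality, the lower bound applies to any data-dependent distribution for $\theta$, including any nonparametric Bayes posterior. These competitors may use the values of $a$ and $b$, while the Gibbs posterior does not.

\subsection{The leading error term}

The preceding bounds concern the worst marginals. To find the error under a particular $\prob$, consider the decomposition $\hat\theta-\theta^\star=L+R$ of \citet{hoeffding}, where
\[
L=\frac1m\sum_{i=1}^m\{G(U_i-)-\theta^\star\}+\frac1n\sum_{j=1}^n\{1-F(V_j)-\theta^\star\}.
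\]
The remainder is usually controlled through $\E R^2$, which involves four scores at a time. A condition on pairs within each group turns out to suffice.

\begin{thm}
\label{thm:linear}
Suppose that, for some $N\ge1$ and all intervals $I$, including single points,
\begin{equation}
\label{eq:pair}
\var\{\hat F(I)\}\le F(I)/N\quad\text{and}\quad\var\{\hat G(I)\}\le G(I)/N.
\end{equation}
Then $\E|R|\le(12+3\log N)/N$ and, consequently,
\[
\bigl|\err_1(\prob)-\E|L|\bigr|\le\frac{12+3\log N}{N}+\kappa\,\E\bar\sigma.
\]
The order of the bound on $\E|R|$ is optimal. There is a $c>0$ such that, for all large $n$, two iid uniform samples of size $n$ can be coupled so that $\E R=\E\hat\theta-\frac12\ge c\,n^{-1}\log n$.
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{A:linear}.
\end{proof}

For a fixed learning rate and $N\le m\wedge n$, the posterior error therefore equals the mean error of a sum of two bounded averages, up to $O(N^{-1}\log N)$. This gives a rate faster than $N^{-1/2}$ whenever $\E|L|=o(N^{-1/2})$.

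\section{Examples}
\label{S:examples}

Suppose that the scores in each group are identically distributed. Let $\rho_{ij}$ be the maximal correlation between a function of $U_i$ and a function of $U_j$, with $\rho_{ii}=1$. Define the effective sample size $m_{\rm eff}=m^2/\sum_{i,j}\rho_{ij}$, and define $n_{\rm eff}$ in the same way. Then $\var\{\hat F(I)\}\le F(I)\{1-F(I)\}/m_{\rm eff}$, and similarly for $\hat G$. So \eqref{eq:pair} holds with $N=m_{\rm eff}\wedge n_{\rm eff}$, and Theorem~\ref{thm:rate} gives
\[
\err_1(\prob)\le2N^{-1/2}+\kappa\,\E\bar\sigma.
\]
In each example below, the dependence between the groups is unrestricted.

\begin{description}
\item[\it Example 1.] \emph{Linked samples.} Each sample is iid, but the two are matched or linked in an unknown way. Then $N=m\wedge n$.

\item[\it Example 2.] \emph{Clusters and networks.} Call two scores in the same group neighbors if they are not independent, and count each score as its own neighbor. If the average number of neighbors is at most $D$ in each group, then $N\ge(m\wedge n)/D$. In contrast to a dependency graph, sets of non-neighbors need not be jointly independent.

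\item[\it Example 3.] \emph{Gaussian copulas.} Each sample has continuous marginals and a Gaussian copula with correlations $r_{ij}\ge0$. Then $\rho_{ij}=r_{ij}$ \citep{gebelein}. At the median, the variance of $\hat F$ is $(2\pi m^2)^{-1}\sum_{i,j}\arcsin r_{ij}$, which is at least $1/(7m_{\rm eff})$. By Theorem~\ref{thm:rate}, the worst-case $\err_2$ for a fixed learning rate has exact order $N^{-1/2}$. For long-memory scores with $r_{ij}\asymp(1+|i-j|)^{-\gamma}$ in both groups and $0<\gamma<1$, this order is $(m\wedge n)^{-\gamma/2}$.
\end{description}

\section{Conclusion}
\label{S:discuss}

Under any dependence, the Gibbs posterior learns the AUC as fast as the data reveal sensitivity and specificity at the hardest single threshold. The proof in fact bounds the whole area between the true and empirical ROC curves. It therefore also covers the volume under a three-group ROC surface, whose error is at most the sum of two such areas, one for each adjacent pair of groups.

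Two questions are left open. We have shown that the constant in Theorem~\ref{thm:rate}(a) is sharp only for $p=1$. Also, our results concern concentration and not the coverage of credible intervals. Tuning the learning rate for coverage calls for an estimate of the distribution of $L$, which will depend on the sampling design.

\appendix

\section{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}}
\label{A:rate}

For distribution functions $F$ and $G$, with left-continuous inverses $F^{-1}$ and $G^{-1}$, let
\[
A(F,G)=\{(x,y)\in(0,1)^2:F^{-1}(x)>G^{-1}(y)\}.
\]
The sets $A=A(F,G)$ and $\hat A=A(\hat F,\hat G)$ have areas $\theta^\star$ and $\hat\theta$. Let $\Delta$ be the area of their symmetric difference. We compare the two sets along oblique lines, as is done in the definition of the L\'evy metric. The resulting inequality is similar in spirit to the bound of \citet{dg} on the number of inversions of a permutation by its total displacement.

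\begin{lem}
\label{lem:area}
For every $\prob$, we have $\|\hat\theta-\theta^\star\|_p\le\|\Delta\|_p\le(a_p^q+b_p^q)^{1/q}$.
\end{lem}

\begin{proof}
Call $c=(t,\alpha,\beta)\in\RR\times[0,1]^2$ a \emph{cut} if $\beta=0$ or $\alpha=1$, and put
\[
F[c]=(1-\alpha)F(t-)+\alpha F(t),\qquad G[c]=(1-\beta)G(t-)+\beta G(t).
\]
For every cut and every $(x,y)\in(0,1)^2$,
\begin{equation}
\label{eq:cut}
\begin{aligned}
x>F[c],\ y<G[c]&\implies(x,y)\in A(F,G),\\
x<F[c],\ y>G[c]&\implies(x,y)\notin A(F,G).
\end{aligned}
\end{equation}
Indeed, the first premise gives $F^{-1}(x)\ge t>G^{-1}(y)$ when $\beta=0$, and $F^{-1}(x)>t\ge G^{-1}(y)$ when $\alpha=1$. The second gives $F^{-1}(x)\le t\le G^{-1}(y)$. The same implications hold for $(\hat F,\hat G)$.

Fix $w\in(0,1)$ and let $H=wF+(1-w)G$. For $s\in(0,1)$, take $t=H^{-1}(s)$, so that $H(t-)\le s\le H(t)$. Raising first $\alpha$ and then $\beta$ from 0 to 1 moves $wF[c]+(1-w)G[c]$ continuously from $H(t-)$ to $H(t)$. Let $c_s$ be the first cut at which it equals $s$. The map $s\mapsto c_s$ is measurable and \emph{non-random}.

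Each point of the open square has a unique representation
\[
(x,y)=\bigl(F[c_s]+(1-w)r,\ G[c_s]-wr\bigr),\qquad s\in(0,1),\ r\in\RR.
\]
Here $s=wx+(1-w)y$, and $r$ equals $x-y$ minus a function of $s$. The linear map $(x,y)\mapsto(s,x-y)$ has determinant $-1$, so the area element is $ds\,dr$. Define
\[
M_s=\max\Bigl\{\frac{|\hat F[c_s]-F[c_s]|}{1-w},\ \frac{|\hat G[c_s]-G[c_s]|}{w}\Bigr\}.
\]
Consider the segment of the square on which $s$ is fixed. By \eqref{eq:cut}, $A$ contains all of its points with $r>0$ and none with $r<0$. Likewise, $\hat A$ contains all of its points with $r>M_s$ and none with $r<-M_s$. The indicator of $\hat A$ is non-decreasing in $r$. So the two sets differ on one side of $r=0$ only, and on a set of length at most $M_s$. Hence $\Delta\le\int_0^1M_s\,ds$.

By bounded convergence, $\|\hat F(t-)-F(t-)\|_p\le a_p$ for all $t$. Since $c_s$ is non-random, it follows that $\|\hat F[c_s]-F[c_s]\|_p\le a_p$, and similarly for $G$. Jensen's inequality now gives
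\[
\E\Delta^p\le\int_0^1\E M_s^p\,ds\le\frac{a_p^p}{(1-w)^p}+\frac{b_p^p}{w^p}.
\]
Take $w=b_p^q/(a_p^q+b_p^q)$, or pass to a limit in $w$ if $a_pb_p=0$. The right side becomes $(a_p^q+b_p^q)^{p+1}$, as required.
\end{proof}

\begin{lem}
\label{lem:spread}
For every data set,
\[
\Bigl\{\int|\theta-\hat\theta|^p\,\Pi_{m,n}(d\theta)\Bigr\}^{1/p}\le\kappa\sqrt p\,\bar\sigma
\quad\text{and}\quad
\int|\theta-\theta^\star|\,\Pi_{m,n}(d\theta)\ge\frac{\bar\sigma}{12\kappa}.
\]
\end{lem}

\begin{proof}
We may assume that $\sigma>0$. The posterior density is at most $\kappa$ times the posterior density under the flat prior. Under the latter, $|\theta-\hat\theta|$ has density proportional to
\[
e^{-x^2/(2\sigma^2)}\{1(x\le\hat\theta)+1(x\le1-\hat\theta)\},\qquad x>0.
\]
The factor in braces is non-increasing, so $|\theta-\hat\theta|$ is stochastically smaller than $\sigma|Z|$, with $Z$ standard normal. Since $\|Z\|_p\le\sqrt p$ and $|\theta-\hat\theta|\le1$, the first claim follows.

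Next, $[0,1]$ contains an interval of length $\bar\sigma/2$ with endpoint $\hat\theta$. The integral of $e^{-(\theta-\hat\theta)^2/(2\sigma^2)}$ over it is at least $e^{-1/8}\bar\sigma/2\ge\bar\sigma/3$. So the posterior density is at most $B=3\kappa/\bar\sigma$. Its mean distance from any point is then at least $\int_0^{1/(2B)}(1-2Bx)\,dx=1/(4B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Part (a) follows from Lemmas~\ref{lem:area} and~\ref{lem:spread} by Minkowski's inequality.

For (b), let $\bar\err$ denote the supremum. Lemma~\ref{lem:spread} with $p=1$ and Jensen's inequality give $\bar\sigma\le12\kappa\bar\err$. They also give $\|\hat\theta-\theta^\star\|_p\le\bar\err+\kappa\bar\sigma$ under every $\mathsf Q\in\mathcal O(\prob)$. Fix $t$, and take $f(u)=k(u-t)$ and $g(v)=e^v$. As $k\to\infty$, we have $1\{f(u)>g(v)\}\to1(u>t)$ for all $u$ and $v$. So the value of $\hat\theta-\theta^\star$ for the transformed data converges boundedly to $F(t)-\hat F(t)$. Hence $a_p\le\bar\err+\kappa\bar\sigma$. Taking $f(u)=e^u$ and $g(v)=k(v-t)$ gives the same bound for $b_p$. Therefore
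\[
a_p+b_p+\bar\sigma\le(2+24\kappa^2+12\kappa)\bar\err\le38\kappa^2\bar\err.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Lemma~\ref{lem:area}, $\hat\theta-\theta^\star=O_p(\eps_n)$. Choose $r\in(0,1)$ and $c,C>0$ so that $c\le\pi\le C$ on the part of $[0,1]$ within $2r$ of $\theta^\star$. With probability tending to one, $|\hat\theta-\theta^\star|\le r$ and $\sigma\le r$. On this event, if $\sigma>0$, the normalizing constant of the posterior is at least $c\sigma/3$, as in Lemma~\ref{lem:spread}. Thus
\[
\Pi_{m,n}(\{\theta:|\theta-\hat\theta|>x\})\le\frac{3C}{c}\int_{|z|>x/\sigma}e^{-z^2/2}\,dz+\frac{3}{c\sigma}e^{-r^2/(2\sigma^2)}.
\]
If $\sigma=0$, the left side is zero. For $x=K_n\eps_n/2$, both terms tend to zero in probability, and $|\hat\theta-\theta^\star|\le x$ with probability tending to one.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}
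\label{A:minimax}

For fixed $\omega$, we have $\sigma=o(\sqrt{ab})$, so Theorem~\ref{thm:rate}(a) gives the upper bound on $\err_1$. The posterior mean is an estimator whose mean absolute error is at most $\err_1$. It remains to prove the lower bound for an arbitrary estimator $T$, which we may take to have values in $[0,1]$. We construct a chain of distributions in which neighbors are hard to distinguish by their ranks, and then show that the values of the scores give no further help.

\medskip\noindent\emph{Step 1: Construction.}
Fix $\eps\in(0,1)$ and an integer $J\ge1$. Put
\[
w=\frac{\sqrt a}{\sqrt a+\sqrt b},\qquad h=2(1-\eps)(\sqrt a+\sqrt b)^2.
\]
For $c,\eta\in(0,1)$ and $z\in[0,1]$, define
\[
\psi_c^+(z)=(1-\eta)\max(z,c)+\eta\{c+(1-c)z\},\qquad\psi_c^-(z)=1-\psi_c^+(1-z).
\]
Both functions are strictly increasing, and $\psi_c^-(z)\le z\le\psi_c^+(z)$. The function $\psi_c^+$ maps $[0,1)$ onto $[c,1)$, and $\psi_c^-$ maps it onto $[0,1-c)$. Also,
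\[
d(c):=\int_0^1|\psi_c^\pm(z)-z|\,dz=(1-\eta)c^2/2+\eta c/2.
\]
Since $hw^2/2=(1-\eps)a$ and $h(1-w)^2/2=(1-\eps)b$, we can choose $\eta$ so small that
\begin{equation}
\label{eq:budget}
h\,d(w)\le(1-\eps/2)a,\qquad h\,d(1-w)\le(1-\eps/2)b.
\end{equation}

Let $\phi$ be uniform on $[0,h)$, and let $S$ be an independent fair sign. Write each real $u$ as $\phi+h(k+z)$, with $k=k(u)$ an integer and $z\in[0,1)$. Set
\[
\Psi_U(u)=\phi+h\{k+\psi_w^{S}(z)\},\qquad\Psi_V(u)=\phi+h\{k+\psi_{1-w}^{-S}(z)\}.
\]
These maps are strictly increasing, and they keep each point in its own cell of length $h$. Within a cell, the range of $\Psi_U$ lies above that of $\Psi_V$ if $S=+$, and below it if $S=-$. For $l=0,\ldots,J$, let $\prob_l$ be the distribution of
\[
U_i=\Psi_U(i/m)+lh,\qquad V_j=\Psi_V(j/n),
\]
after each group is put in an independent, uniformly random order. The scores are bounded, distinct, and exchangeable within groups. Let $\theta_l$ be the AUC under $\prob_l$.

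\medskip\noindent\emph{Step 2: Each $\prob_l$ eventually belongs to $\mathcal P(a,b)$.}
A shift does not change $a_1$, so take $l=0$. Fix $t$ and let $X=\sup\{u:\Psi_U(u)\le t\}-t$. Then $|X|\le h$. Given $S$, the distribution of $\Psi_U(u)-u$ does not depend on $u$, because $z$ is uniform. If $S=+$, then $X\le0$ and
\[
\E(-X\mid S=+)=\int_0^\infty\prob\{\Psi_U(t-r)-(t-r)>r\mid S=+\}\,dr=h\,d(w).
\]
In the same way, if $S=-$, then $X\ge0$ and its conditional mean is $h\,d(w)$. Thus $\E X=0$ and $\E|X|=h\,d(w)$.

Let $Y$ be the point of $[0,1]$ nearest to $t+X$. Counting grid points gives $|\hat F(t)-Y|\le1/m$. Both $X-Y$ and $\zeta=\operatorname{sign}(Y-\E Y)$ are non-decreasing functions of $X$, so their covariance is non-negative. Hence
\[
\E|Y-\E Y|=\cov(Y,\zeta)\le\cov(X,\zeta)\le\E|X|.
\]
It follows that $a_1\le h\,d(w)+2/m$. By \eqref{eq:budget} and $ma\to\infty$, this is eventually at most $a$. The same argument gives $b_1\le b$.

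\medskip\noindent\emph{Step 3: Separation.}
Let $F_0$ and $G_0$ be the marginals under $\prob_0$. If $h\le t\le1-h$, then $Y=t+X$, so $|F_0(t)-t|\le1/m$. Likewise $|G_0(t)-t|\le1/n$. For $0\le l<J$, restricting the following integral to $h<u\le1-(J+1)h$ gives
\begin{align*}
\theta_{l+1}-\theta_l&=\int G_0\bigl([u+lh,u+lh+h)\bigr)\,F_0(du)\\
&\ge(h-2/n)\{1-(J+2)h-2/m\}=\{1-o(1)\}h.
\end{align*}
The last equality uses $h\to0$ and $nh\ge2(1-\eps)nb\to\infty$.

\medskip\noindent\emph{Step 4: Estimators based on ranks.}
Before the random reordering, each sample is increasing. Under $\prob_l$ with $S=+$, we have $U_i>V_j$ if and only if $k(i/m)+l\ge k(j/n)$. Under $\prob_{l+1}$ with $S=-$, the condition is $k(i/m)+l+1>k(j/n)$, which is the same. So the rank vector of the pooled sample has the same conditional distribution in these two cases. For any function $T_0$ of the ranks, the triangle inequality gives
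\[
\E_l(|T_0-\theta_l|\mid S=+)+\E_{l+1}(|T_0-\theta_{l+1}|\mid S=-)\ge\theta_{l+1}-\theta_l.
\]
Summing over $l<J$ yields
\begin{equation}
\label{eq:rank}
\max_{0\le l\le J}\E_l|T_0-\theta_l|\ge\frac{\theta_J-\theta_0}{2(J+1)}\ge\{1-o(1)\}\frac{J}{J+1}\cdot\frac h2,
\end{equation}
where the $o(1)$ term does not depend on $T_0$.

\medskip\noindent\emph{Step 5: Arbitrary estimators.}
We use a known device for reducing to order-invariant rules \citep[see, e.g.,][]{msm}. Ramsey's theorem states that, if the subsets of $\mathbb N$ of a given finite size are colored with finitely many colors, then some infinite set has all such subsets of one color. Fix $m,n,a,b$ and $\delta>0$. Color $\{z_1<\cdots<z_{m+n}\}$ by the list of values
\[
\lfloor T(z_{\tau(1)},\ldots,z_{\tau(m+n)})/\delta\rfloor,
\]
indexed by the permutations $\tau$. We obtain an infinite set $\{s_1<s_2<\cdots\}$ and a function $T_0$ of the ranks such that $|T-T_0|\le\delta$ whenever the scores are distinct members of this set.

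Choose $B$ so that all scores exceed $-B$ under every $\prob_l$. Let $\prob_{l,K}$ be obtained from $\prob_l$ by applying $x\mapsto s_{\lceil K(x+B)\rceil}$ to every score. This map is non-decreasing, so it pulls half-lines back to half-lines and cannot increase $a_1$ or $b_1$. It also preserves exchangeability. Hence $\prob_{l,K}\in\mathcal P(a,b)$.

The map preserves any given strict inequality once $K$ is large. So, as $K\to\infty$, the AUC of $\prob_{l,K}$ tends to $\theta_l$. Also, with probability tending to one, the new scores are distinct and have the original ranks. Therefore
\[
\sup_{\prob\in\mathcal P(a,b)}\E|T-\theta^\star|\ge\max_{0\le l\le J}\E_l|T_0-\theta_l|-\delta.
\]
Apply \eqref{eq:rank} and let $\delta\to0$. The ratio of the minimax risk to $(\sqrt a+\sqrt b)^2$ then has lower limit at least $(1-\eps)J/(J+1)$. Since $\eps$ and $J$ were arbitrary, the proof is complete.\qed

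\section{Proof of Theorem~\ref{thm:linear}}
\label{A:linear}

\noindent\emph{Upper bound.}
We use a dyadic decomposition of the kind found in maximal inequalities for empirical distribution functions \citep[e.g.,][Chap.~7]{rio}, but apply it directly to $R$. Put $\mu=\hat F-F$ and $\nu=\hat G-G$. For an open interval $I$, let
\[
R_I=(\mu\times\nu)\{(u,v)\in I^2:u>v\}.
\]
By bilinearity, $R=R_\RR$. Let $H=F+G$. Split $I$ at a median $t$ of the restriction of $H$ to $I$, obtaining open intervals $I_-<t<I_+$ with $H(I_\pm)\le H(I)/2$. Then
\[
R_I=R_{I_-}+R_{I_+}+\mu(I_+)\,\nu(I_-\cup\{t\})+\mu(\{t\})\,\nu(I_-).
\]
By \eqref{eq:pair} and the Cauchy--Schwarz inequality, the last two terms together have mean absolute value at most
\[
N^{-1}\bigl\{F(I_+)^{1/2}+F(\{t\})^{1/2}\bigr\}G(I)^{1/2}\le N^{-1}\{2F(I)G(I)\}^{1/2}.
\]
For disjoint intervals, $\sum_I\{F(I)G(I)\}^{1/2}\le1$. So, starting from $\RR$, each round of splitting contributes at most $\sqrt2/N$ to $\E|R|$.

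After $\lceil\log_2(2N)\rceil$ rounds, every remaining interval has $H(I)\le1/N$. For such an interval,
\[
\|(\hat F+F)(I)\|_2\le2F(I)+\{F(I)/N\}^{1/2}\le3\{F(I)/N\}^{1/2},
\]
and similarly for $G$. Since $|R_I|\le(\hat F+F)(I)\,(\hat G+G)(I)$, the remaining intervals contribute at most $9/N$ in total. Hence
\[
N\,\E|R|\le9+\sqrt2\,(2+\log_2N)\le12+3\log N.
\]
The claim about $\err_1$ follows from Lemma~\ref{lem:spread} and the triangle inequality.

\medskip\noindent\emph{Lower bound.}
The construction is a finite-sample relative of the divergent area integrals for dependent Brownian paths in \citet{lyons}. Let $I$ now range over the dyadic subintervals of $[0,1)$, with left and right halves $I_-$ and $I_+$. Take mutually independent fair signs $\xi_I,\xi_I'$ and uniform variables $W_I,W_I'$. Let $Q_k$ be the quantile function of the absolute value of a sum of $k$ independent fair signs. Define counts recursively by
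\[
M_{[0,1)}=n,\qquad Z_I=Q_{M_I}(W_I),\qquad M_{I_\pm}=(M_I\pm\xi_IZ_I)/2.
\]
Each count is split binomially, so $(M_I)$ is distributed as the dyadic counts of $n$ iid uniform points. The counts determine these points, which we list in random order as $U_1,\ldots,U_n$. Construct $M_I'$, $Z_I'$ and $V_1,\ldots,V_n$ in the same way from the primed variables.

Now couple the samples by replacing $\xi_{I_+}$ with $\xi_I'$ for every $I$. The joint distribution of the unprimed variables is unchanged. So each sample is still iid uniform, \eqref{eq:pair} holds with $N=n$, and $\theta^\star=1/2$.

Let $D=\sum_{i,j}\operatorname{sign}(U_i-V_j)$. Grouping the untied pairs by the dyadic interval whose two halves separate them gives
\[
D=\sum_I(M_{I_+}M_{I_-}'-M_{I_-}M_{I_+}')=\frac12\sum_I(\xi_IZ_IM_I'-\xi_I'Z_I'M_I).
\]
The terms of the first series have absolute sum at most $n^2$, so we may take expectations one interval at a time.

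Among the primed signs, $M_I'$ and $Z_I'$ depend only on those of strict ancestors of $I$, while $M_I$ and $Z_I$ depend only on those of strict ancestors of the parent of $I$. Thus $\E(\xi_I'Z_I'M_I)=0$ for every $I$. If $I$ is the root or a left half, then $\xi_I$ is independent of $Z_IM_I'$, so $\E(\xi_IZ_IM_I')=0$. If $I=K_+$, then
\[
\xi_IZ_IM_I'=\tfrac12Z_{K_+}(\xi_K'M_K'+Z_K'),
\]
and $\xi_K'$ is independent of $Z_{K_+}M_K'$. Therefore
\[
\E D=\frac14\sum_K\E(Z_{K_+}Z_K'),
\]
and every term is non-negative.

A sum of $k$ fair signs has second moment $k$ and fourth moment at most $3k^2$. By H\"older's inequality, its mean absolute value is at least $(k/3)^{1/2}$. The variables $W_{K_+}$ and $W_K'$ are independent of each other and of $(M_{K_+},M_K')$, so
\[
\E(Z_{K_+}Z_K')\ge\tfrac13\,\E\{(M_{K_+}M_K')^{1/2}\}.
\]
Suppose that $\lambda=n|K|\ge24$. The counts $M_{K_+}$ and $M_K'$ are binomial, with means $\lambda/2$ and $\lambda$. By Chebyshev's inequality, both are at least half their means with probability at least $1-12/\lambda\ge1/2$. Hence $\E(Z_{K_+}Z_K')\ge\lambda/18$. Each dyadic level with $n|K|\ge24$ thus contributes at least $n/72$ to $\E D$, and there are at least $\log_2(n/24)$ such levels.

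Each sample has distinct values almost surely, so at most $n$ pairs $(U_i,V_j)$ are tied. It follows that $\hat\theta\ge\frac12+(D-n)/(2n^2)$. Since $\E L=0$,
\[
\E R=\E\hat\theta-\frac12\ge\frac1{2n}\Bigl\{\frac{\log_2(n/24)}{72}-1\Bigr\},
\]
which proves the claim.\qed

\end{document}
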